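# The Most Confident Consistent Filter with Data-Independent Covariances in Anonymous Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed estimation of a linear Gaussian process is studied in anonymous networks. All agents run one deterministic program, share the process model and the prior, and broadcast once per step over an unknown directed, time-varying graph. The reported covariances must be consistent and, as in covariance intersection and consensus filters, must not depend on the measured values. We prove that this class contains a filter that is at least as confident as every other one, in the positive semi-definite order, at every agent, at every time and on every network. Its competitors may be nonlinear, may send messages of any length, and may know the number of agents and the lists of sensors and in-degrees. The optimal filter is linear and explicit, and its messages have size polynomial in the number of agents and the elapsed time. On fixed networks, a sufficiently long finite window gives the same covariances. If all links are known to be bidirectional, a least covariance still exists, but linear filters cannot always attain it. The distributed hybrid information fusion algorithm is shown to be exactly optimal on regular networks with identical agents, and to lose a factor approaching at least $N/2$ on a path of $N$ agents with a static state.

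## I. Introduction

An estimator is *consistent* if the covariance it reports bounds its true error covariance from above [1]. The smaller that bound, the more *confident* the estimator is. The two properties conflict in a sensor network. A measurement can reach an agent along many paths, and an agent that does not know the network cannot tell how many different measurements stand behind the numbers it receives.

Wang and Ren [2] posed the resulting problem. With one communication step per sample and no global information, each agent should be consistent and as confident as possible. Their distributed hybrid information fusion (DHIF) algorithm is consistent, but its distance from the best possible confidence was left open. It is not even clear that a best filter exists. Covariances are only partially ordered, and the optimal fusion of just two estimates already depends on the choice of a cost function.

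*Related work.* The Kalman-consensus filter [3] and the information-consensus filter [4] combine local updates with averaging. The latter needs the number of agents and can be inconsistent after one communication step [2]. The filters in [2], [5], [6] obtain consistency from covariance intersection (CI) [1], and their analysis concerns boundedness. CI and its refinements are known to be optimal among linear rules for a single fusion of two estimates [7]–[9]. These results do not compare entire filters. The designs in [10], [11] use exact cross-covariances and rely on a known topology.

Our indistinguishability arguments come from the theory of anonymous computation [12]–[15]. The types used below are the *views* of [13], arranged as in the *history trees* of Di Luna and Viglietta [16]. That theory asks which functions can be computed exactly, and when. The question here is how many distinct measurements an agent can vouch for at each time, and whether it can use them all without identifying them.

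*Contributions.* We solve the problem of [2] for anonymous filters with a common prior and data-independent covariances. The solution rests on two facts.

1. Among all networks that an agent cannot distinguish from the true one, a single network supplies the fewest measurements of every type at every time.
2. A linear filter guarantees the accuracy of exactly that many measurements on all of these networks.

Together they give a least consistent covariance and a filter that attains it (Theorems 1 and 2). Knowing that the network is fixed brings no gain after a finite transient (Theorem 3). Knowing that it is bidirectional leads to a different optimum, which can require a nonlinear filter (Theorem 4).

The optimal filter sends longer messages than the DHIF. For linear filters this is unavoidable (Proposition 1).

## II. Preliminaries

### A. Notations and graphs

We write $X\succeq Y$ if $X-Y$ is positive semi-definite. The error covariance of an estimate $\hat x$ of $x$ means $\mathbb E[(\hat x-x)(\hat x-x)^\top]$, so it includes any bias.

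There are $N$ agents. At time $k\ge1$, the *inclusive neighborhood* $J_{i,k}$ consists of agent $i$ and the agents that it hears. Its in-degree is $|J_{i,k}|-1$. The graphs are directed and need not be connected in any sense.

### B. The Kalman recursion

The state obeys
$$x_{k+1}=F_kx_k+w_k,\qquad w_k\sim\mathcal N(0,Q_k),\qquad x_1\sim\mathcal N(\bar x,\Pi).$$
The matrices $F_k$, $Q_k\succeq0$ and $\Pi\succeq 0$ may be singular. Agent $i$ measures
$$z_{i,k}=H_{i,k}x_k+v_{i,k},\qquad v_{i,k}\sim\mathcal N(0,R_{i,k}),\qquad R_{i,k}\succ0,$$
with $H_{i,k}=0$ if it does not observe the state. The initial state and all noises are independent.

Given matrices $S_t\succeq0$ and vectors $y_t$, start from $\hat x_1^-=\bar x$ and $P_1^-=\Pi$, and compute
$$
\begin{aligned}
P_t&=P_t^-(I+S_tP_t^-)^{-1}, & \hat x_t&=\hat x_t^-+P_t(y_t-S_t\hat x_t^-),\\
P_{t+1}^-&=F_tP_tF_t^\top+Q_t, & \hat x_{t+1}^-&=F_t\hat x_t .
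\end{aligned}\tag{1}
$$

**Lemma 1.**

(a) Suppose that $y_t=S_tx_t+e_t$, where $e_t$ is a linear function of the measurement noises at time $t$ and $\mathbb E[e_te_t^\top]\preceq S_t$. Then the error covariance of $\hat x_k$ is at most $P_k$.

(b) Suppose that $S_t=\sum_{j\in A_t}H_{j,t}^\top R_{j,t}^{-1}H_{j,t}$ for some sets $A_t$. Then every estimate of $x_k$ from $\{z_{j,t}:j\in A_t,\ t\le k\}$ has error covariance at least $P_k$. Only the conditional mean attains equality.

(c) $P_k$ is non-increasing in each $S_t$ and non-decreasing in $\Pi$ and each $Q_t$.

*Proof.* Parts (b) and (c) are standard [18]. For (a), put $G_t=I-P_tS_t$. Then
$$\hat x_t-x_t=G_t(\hat x_t^--x_t)+P_te_t,$$
and the two terms are uncorrelated. Since $G_tP_t^-=P_t$, we have $G_tP_t^-G_t^\top+P_tS_tP_t=P_t$. The claim follows by induction. ∎

## III. Problem Formulation

The *label* $\ell_{i,k}$ of an agent consists of $H_{i,k}$, $R_{i,k}$ and an optional tag. The tag holds any other local information, such as a name or the outcome of coin tosses. Tags need not be distinct. A *network* is a set of agents together with their labels and neighborhoods at all times.

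**Assumption 1.** All agents know $\bar x$, $\Pi$, $F_k$ and $Q_k$. The network does not depend on the state or the noises.

**Definition 1 (Anonymous filter).** All agents run the same deterministic program. At time $k$, agent $i$ reads $\ell_{i,k}$ and $z_{i,k}$ and broadcasts one message of any length. It receives its neighbors' messages as an unordered multiset, updates its memory, and outputs $\hat x_{i,k}$ and $P_{i,k}$. The matrix $P_{i,k}$ does not depend on the measured values.

The filter is *linear* if the data that it stores, sends and outputs are affine functions of its input data, with coefficients that do not depend on the measured values.

**Definition 2 (Consistency).** A filter is consistent on a family of networks if, on each of them, $P_{i,k}$ is at least the error covariance of $\hat x_{i,k}$ for all $i$ and $k$.

The filters of [2] and [5] satisfy Definition 1 when their weights treat identical messages alike. Several communication rounds per sample are also covered: insert steps with $F_k=I$, $Q_k=0$ and $H_{i,k}=0$.

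The objective is to find a filter that is consistent on all networks and whose $P_{i,k}$ is least in the order $\preceq$.

## IV. Distributed Estimation with Type-Wise Hybrid Information Fusion

### A. Types and certified counts

Define the *type* $\tau_{i,k}$ of an agent before communication, and its *view* $V_{i,k}$ after communication, by $V_{i,0}=\emptyset$ and
$$\tau_{i,k}=(V_{i,k-1},\ell_{i,k}),\qquad V_{i,k}=\big(\tau_{i,k},\ \text{the multiset }\{\tau_{j,k}:j\in J_{i,k}\}\big).$$
A type $c$ determines the agent's earlier types and its current sensor model $(H_c,R_c)$.

Fix $i$ and $k$. The *cone* of $(i,k)$ is the sequence
$$A_{k+1}=\{i\},\qquad A_t=\bigcup_{j\in A_{t+1}}J_{j,t}\quad(t=k,\dots,1).$$
Thus $A_t\supseteq A_{t+1}$, and $A_t$ contains exactly the agents whose measurement at time $t$ can influence agent $i$ by time $k$.

**Lemma 2.** For any anonymous filter, $\hat x_{i,k}$ is a function of $\{z_{j,t}:j\in A_t,\ t\le k\}$ on each network. The matrix $P_{i,k}$ is a function of $V_{i,k}$ alone.

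*Proof.* The first claim follows from the definition of the cone. For the second, set all measured values to zero, which does not change $P_{i,k}$. By induction on $t$, the message of agent $j$ at time $t$ is then a function of $\tau_{j,t}$. Its memory and outputs after that step are functions of $V_{j,t}$. ∎

Let $T_t=\{\tau_{j,t}:j\in A_t\}$. Call $c'\in T_{t+1}$ a *child* of $c\in T_t$ if agents of type $c'$ had type $c$ at time $t$. Types in $T_k$ have no children. Let $d_{j,t}(c)$ be the number of agents of type $c$ in $J_{j,t}$. For $c\in T_t$, define
$$\nu(c)=|\{j\in A_t:\tau_{j,t}=c\}|,\qquad g(c)=\max_{j\in A_{t+1}}d_{j,t}(c),$$
and, working backward from $t=k$,
$$\boxed{\,m(c)=\max\Big\{g(c),\ \sum_{c'\text{ child of }c}m(c')\Big\}.\,}\tag{2}$$

We call $\nu$ the *true count* and $m$ the *certified count*. The two terms in (2) correspond to two ways of knowing that agents are different. Either somebody heard them at the same time, or their histories later diverged.

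The views of the agents in $A_{t+1}$ at time $t$ determine $T_t$ and the values of $g$ on it. The types in $T_t$ in turn list the views of the agents in $A_t$ at time $t-1$. Hence $T_t$, $g$ and $m$ are functions of $V_{i,k}$. The true count need not be.

For example, let all labels be equal. Suppose that agent $i$ hears nobody at time 1, and at time 2 hears three agents, each of whom heard one agent at time 1. The only type at time 1 has $g=2$, and its two children have counts 1 and 3. So $m=4$, while the true count can be anything from 4 to 7.

For any count function $r$, let $\mathcal K(r)$ be the matrix $P_k$ given by (1) with
$$S_t=\sum_{c\in T_t}r(c)\,H_c^\top R_c^{-1}H_c .$$
By Lemmas 1(b) and 2, no filter has error covariance below the *flooding covariance* $\mathcal K(\nu)$. Define
$$P^*_{i,k}=\mathcal K(m).$$

### B. Recursive form

Let $Z_{j,t}=(z_{j,1},\dots,z_{j,t})$. Each agent stores its view, its own measurement history, and a table. The table holds one record $(g(c),Y(c))$ for each type in the agent's cone, and is initially empty.

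**Algorithm 1. Type-wise hybrid information fusion (THIF), agent $i$, time $k$.**

1. Broadcast $\tau_{i,k}$, $Z_{i,k}$ and the table. In Steps 2 and 3, treat the agent's own message as received.
2. For each type $c$ among the senders, let $g(c)$ be the number of senders of that type. Let $Y(c)$ be the mean of their histories.
3. For each type $c$ in the received tables, let $g(c)$ be the largest count recorded for it. Let $Y(c)$ be the mean of the records that attain this count.
4. Compute $m$ from (2), going backward in time. If $m(c)=g(c)$, put $\bar Y(c)=Y(c)$. Otherwise put
$$\bar Y(c)=\sum_{c'\text{ child of }c}\frac{m(c')}{m(c)}\,\bar Y(c'),$$
after deleting the last measurement from each $\bar Y(c')$.
5. Let $\bar z_c$ be the last measurement in $\bar Y(c)$. Run (1) for $t=1,\dots,k$ with
$$S_t=\sum_{c\in T_t}m(c)H_c^\top R_c^{-1}H_c,\qquad y_t=\sum_{c\in T_t}m(c)H_c^\top R_c^{-1}\bar z_c,$$
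and output the result.

For $t\le k$, the set $A_t$ of $(i,k)$ is the union of the sets $A_t$ of $(j,k-1)$ over $j\in J_{i,k}$. Steps 2 and 3 therefore compute the function $g$ defined above, and the reported covariance is $P^*_{i,k}$.

Step 2 fuses sources known to be independent. Step 3 is CI among sources that may overlap. This is the hybrid idea of [2], applied separately to each type.

A table has at most $Nk$ records, each with at most $k$ measurement vectors. Each type is stored once, as a label and at most $N$ pointers with multiplicities. Messages and computation are thus polynomial in $N$ and $k$.

### C. Consistency

**Lemma 3.** For each $c\in T_t$,
$$\bar Y(c)=\sum_j\pi_c(j)Z_{j,t},$$
where $\pi_c$ is a probability vector that does not depend on the measured values. It is supported on the agents of type $c$ in $A_t$, and
$$\pi_c(j)\le 1/m(c)\quad\text{for all }j.$$
In particular, $\nu(c)\ge m(c)$.

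*Proof.* A record created in Step 2 gives weight $1/g(c)$ to each of $g(c)$ distinct agents of type $c$. Step 3 takes convex combinations of records with the same count. So every record $Y(c)$ has weights at most $1/g(c)$. This settles the case $m(c)=g(c)$, which includes $t=k$.

In the other case, use backward induction. An agent has only one type at time $t+1$, so the vectors $\pi_{c'}$ of different children have disjoint supports. These supports consist of agents in $A_{t+1}\subseteq A_t$ that had type $c$ at time $t$. Each weight is at most
$$\frac{m(c')}{m(c)}\cdot\frac1{m(c')}=\frac1{m(c)}.$$
Finally, a probability vector with this bound has at least $m(c)$ nonzero entries. ∎

**Theorem 1.** Under Assumption 1, the THIF is a linear anonymous filter and is consistent on every network.

*Proof.* Anonymity and linearity are evident from Algorithm 1. By Lemma 3, $y_t=S_tx_t+e_t$ with
$$e_t=\sum_{c\in T_t}m(c)H_c^\top R_c^{-1}\sum_j\pi_c(j)v_{j,t}.$$
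Different types at time $t$ involve different agents, and $\sum_j\pi_c(j)^2\le1/m(c)$. Hence
$$\mathbb E[e_te_t^\top]=\sum_{c\in T_t}m(c)^2\Big(\sum_j\pi_c(j)^2\Big)H_c^\top R_c^{-1}H_c\preceq S_t .$$
Lemma 1(a) completes the proof. ∎

This argument uses only second moments, so uncorrelated non-Gaussian noises are also allowed in Theorem 1.

### D. Confidence

The next lemma shows that all the bounds $\nu(c)\ge m(c)$ can be tight at once.

**Lemma 4.** For every network and every $(i,k)$, there is a network with the same agents, labels and in-degrees in which $V_{i,k}$ is unchanged and $\nu=m$.

*Proof.* Going backward from $t=k$, choose for each $c\in T_t$ a set $M(c)$ of $m(c)$ agents of type $c$ in $A_t$. Require it to contain $M(c')$ for every child $c'$. This is possible because
$$\sum_{c'\text{ child of }c}m(c')\le m(c)\le\nu(c).$$
Put $A_t^*=\bigcup_{c\in T_t}M(c)$ and $A^*_{k+1}=\{i\}$. On $T_k$ we have $m=\nu$, so $A^*_k=J_{i,k}$. For every $t\le k$, each $j\in A^*_{t+1}$ therefore belongs to $M(\tau_{j,t})$.

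For $t\le k$ and $j\in A^*_{t+1}$, replace $J_{j,t}$ by a set that contains $j$ and consists of $d_{j,t}(c)$ members of $M(c)$ for each $c\in T_t$. Such a set exists because
$$d_{j,t}(c)\le g(c)\le m(c).$$
Leave all other neighborhoods unchanged. Labels and in-degrees are preserved.

We claim that each $j\in A^*_t$ has the same type at time $t$ in both networks. At $t=1$, types are just labels. If the claim holds at $t$, every $j\in A^*_{t+1}$ has its old type and hears its old multiset of types at time $t$. Its view $V_{j,t}$ is unchanged, and so is $\tau_{j,t+1}$. The last step of this induction shows that $V_{i,k}$ is unchanged.

In the new network, the cone of $(i,k)$ at time $t$ lies in $A_t^*$, so $\nu\le m$. Since $m$ is a function of the view, Lemma 3 gives the reverse inequality. ∎

**Theorem 2.** Suppose that Assumption 1 holds, and fix any network. Let an anonymous filter, linear or not, be consistent on all networks with the same agents, labels and in-degrees. Then on the given network,
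$$P_{i,k}\succeq P^*_{i,k}\qquad\text{for all }i\text{ and }k.$$
In particular, the THIF reports the least covariance among all anonymous filters that are consistent on every network.

*Proof.* Fix $(i,k)$ and take the network of Lemma 4. There, by Lemmas 1(b) and 2, the error covariance of $\hat x_{i,k}$ is at least $\mathcal K(m)$. Consistency forces $P_{i,k}\succeq\mathcal K(m)$ on that network. By Lemma 2, the filter reports the same matrix on the given network. ∎

The competing program may have $N$, the maximum in-degree and the list of all sensors built in. None of these global parameters improves the confidence.

**Remark 1 (Data-dependent covariances).** The restriction on $P_{i,k}$ in Definition 1 matters. With exact transmission of real numbers, agents could use Gaussian samples as names, discard duplicates, and report $\mathcal K(\nu)$.

Any amount of link noise removes this possibility. Suppose that a message consists of an exact header and a real vector. The header is computed from labels and earlier headers, and it fixes the length of the vector. Each link adds independent nondegenerate Gaussian noise to the vector. Allow $P_{i,k}$ to depend on all inputs, and require it to dominate the error covariance almost surely.

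The numerical inputs of agent $i$ then have a positive density on both networks of Lemma 4, and its other inputs agree. On the rewired network, consistency gives $P_{i,k}\succeq P^*_{i,k}$ for almost every input. So the bound of Theorem 2 holds almost surely on the given network too.

## V. Networks with Known Structure

### A. Fixed networks

A network is *fixed* if its labels and neighborhoods do not change with time. The rewiring in Lemma 4 varies with time, so a separate argument is needed for filters designed only for fixed networks.

On a fixed network, partition the agents by their types at time $t$. Each partition refines the previous one, and once two consecutive partitions agree, all later ones do. Call the classes of the final partition *cells*, and let $q\le N$ be their number. The final partition is reached by time $q$. Every agent in a cell $a$ has the same number $\mu(a,b)$ of members of cell $b$ in its inclusive neighborhood.

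To bound the memory, define the *THIF with window $L$* as follows. At every time $s$, the agents start a fresh copy of Steps 1–4 and run it for $L$ steps. Each copy supplies pairs $(S_t,y_t)$ as in Step 5. At time $k$, an agent runs (1) with these pairs:

- for $t>k-L$, the pairs now supplied by the copy started at time $\max\{1,k-L+1\}$;
- for $t\le k-L$, the pair for time $t$ that the copy started at $t$ supplied in its last step.

Pairs of the second kind are absorbed into one stored Kalman state.

**Theorem 3.** Suppose that Assumption 1 holds, and consider a fixed network with $q$ cells.

(a) If an anonymous filter is consistent on all fixed networks, then $P_{i,k}\succeq P^*_{i,k}$ for $k\ge2q-1$. If the given network is strongly connected, consistency on all fixed strongly connected networks is enough.

(b) The THIF with window $L$ reports $P^*_{i,k}$ at all times if $L\ge2q-1$. Its messages contain $O(qL^3)$ measurement vectors, $O(qL^2)$ labels and $O(q^2L^2)$ integers. For every $L\ge1$, it is consistent on all networks, fixed or not.

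*Proof.* Fix $i$ and order each cell, with $i$ first in its own cell. Rewire the network as follows. Each agent keeps itself in its inclusive neighborhood, and fills its quota $\mu(a,b)$ in each cell $b$ with the earliest other agents of that cell. The new network is fixed and has the same numbers $\mu(a,b)$. By induction on time, all views are unchanged.

Let $B_r$ be the set of agents with a path of length at most $r$ to $i$ in the new network. Let $\mathcal C_r$ be the set of cells that meet $B_r$. We claim that $B_{r+1}\cap b$ consists of the first
$$h_{r+1}(b)=\max_{a\in\mathcal C_r}\mu(a,b)\tag{3}$$
agents of $b$.

It has at least this many members. Conversely, an agent of cell $a$ hears only agents among the first $\mu(a,b)$ of $b$. The members of $B_r\cap b$ are among the first $h_r(b)\le h_{r+1}(b)$ by induction, or, for $r=0$, because $i$ is first in its cell. This proves the claim.

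The sets $\mathcal C_r$ increase, and each determines the next. They are therefore constant for $r\ge q-1$. By (3), $B_r=B_q$ for $r\ge q$.

Now let $k\ge2q-1$. In the new network, $A_t=B_{k+1-t}$. For $t\ge q$, types correspond to cells, so (3) gives $\nu(c)=g(c)\le m(c)$ on $T_t$. For $t<q$, we have $k-t\ge q$ and hence $A_t=A_{t+1}$. Backward induction then gives
$$\nu(c)=\sum_{c'\text{ child of }c}\nu(c')\le\sum_{c'\text{ child of }c}m(c')\le m(c).$$
Thus $\nu=m$, and the argument of Theorem 2 proves the first statement of (a).

For the second statement, delete the agents outside $B_q$. No remaining view changes, and every remaining agent has a path to $i$. If $q=1$, the remaining graph is complete.

Let $q>1$. Strong connectivity of the original graph gives, for any cell $a_0$, a sequence $a_0,\dots,a_p$ with $p\ge1$ that ends at the cell of $i$ and satisfies $a_l\ne a_{l+1}$ and $\mu(a_l,a_{l+1})>0$. Every agent of $a_l$ hears the first agent of $a_{l+1}$. So $i$ has a path to every remaining agent, and the remaining network is strongly connected.

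For (b), the proof of Theorem 1 shows that every pair $(S_t,y_t)$ from every copy satisfies Lemma 1(a). This gives consistency on all networks.

On the fixed network, the identity $\nu=m$ shows that the THIF at any time $k\ge2q-1$ uses
$$S_t=\sum_{j\in B_{k+1-t}}H_j^\top R_j^{-1}H_j.\tag{4}$$
Let $L\ge2q-1$. For $k\le L$, the window has no effect. For $k>L$, apply (4) to each copy at its $L$th step. The pairs with $t>k-L$ satisfy (4) directly. Those with $t\le k-L$ use $B_L=B_{k+1-t}$, so they satisfy it as well.

Finally, there are at most $L$ active copies, each with at most $qL$ types. Each type has one label, at most $L$ measurement vectors and $O(q)$ pointers and counts. ∎

### B. Bidirectional networks

A network is *bidirectional* if $j\in J_{i,k}$ implies $i\in J_{j,k}$. It may vary with time. Symmetry imposes constraints on the counts that (2) does not capture. Nevertheless, these constraints still have a least solution.

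Let $U_c$ be disjoint sets of *prescribed* vertices, indexed by finitely many types $c$. Each prescribed vertex $u$ demands exactly $\delta_u(b)$ neighbors of each type $b$. Call a vector $r$ *feasible* if these demands can be met by a simple undirected graph with $r(c)$ vertices of each type $c$, including $U_c$.

**Lemma 5.** The coordinatewise minimum of two feasible vectors is feasible.

*Proof.* Let $f_c$ be the number of non-prescribed vertices of type $c$ allowed by the minimum. The edges can be chosen separately for each unordered pair of types. For edges within type $a$, use the solution with fewer vertices of that type.

For $a\ne b$, it suffices to find $E\subseteq U_a\times U_b$ such that
$$\delta_u(b)-f_b\le\deg_Eu\le\delta_u(b)\qquad(u\in U_a),\tag{5}$$
$$\delta_v(a)-f_a\le\deg_Ev\le\delta_v(a)\qquad(v\in U_b).\tag{6}$$
The remaining demands can then be met with non-prescribed vertices.

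The solution with fewer vertices of type $b$ gives an edge set satisfying (5) and the upper bounds in (6). The solution with fewer vertices of type $a$ gives an edge set $E'$ satisfying (6) and the upper bounds in (5).

We combine them by the exchange argument behind the Mendelsohn–Dulmage theorem [17]. Among the sets satisfying (5) and the upper bounds in (6), choose $E$ to maximize $|E\cap E'|$. Suppose that $\deg_Ev<\deg_{E'}v$ for some $v\in U_b$. Add an edge $uv\in E'\setminus E$. If the degree of $u$ now exceeds $\delta_u(b)$, it also exceeds $\deg_{E'}u$, so we can remove an edge at $u$ that is not in $E'$.

The constraints still hold and $|E\cap E'|$ has increased, a contradiction. Hence $\deg_Ev\ge\deg_{E'}v$ on $U_b$, which gives (6). ∎

**Theorem 4.** Under Assumption 1, consider anonymous filters that are consistent on all bidirectional, time-varying networks.

(a) Among the bidirectional networks that produce a given view, one minimizes all true counts simultaneously. Denote its counts by $m^{\rm b}$.

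(b) Every such filter reports $P_{i,k}\succeq\mathcal K(m^{\rm b})$, and one filter attains equality for all views.

(c) For some process model and some view, no linear filter attains equality.

*Proof.* (a) We define $m^{\rm b}$ backward in time. At time $k$, prescribe one vertex with the given view. At time $t<k$, prescribe $m^{\rm b}(c')$ vertices for each $c'\in T_{t+1}$. Each prescribed vertex has a known view at time $t$, which specifies its type in $T_t$ and its demands.

Take any bidirectional network with the given view, and suppose inductively that $\nu\ge m^{\rm b}$ on $T_{t+1}$ if $t<k$. The prescribed vertices can then be identified with agents in $A_{t+1}$. The graph induced on $A_t$ at time $t$ shows that the restriction of $\nu$ to $T_t$ is feasible. By Lemma 5, there is a least feasible vector, and we take it as $m^{\rm b}$ on $T_t$. This continues the induction.

To realize these counts, choose a graph for the least feasible vector at each time. Identify its prescribed vertices with the vertices of the graph at the next time. Give each vertex the label of its assigned type, and isolate the agents not used at that time. Induction forward in time, as in Lemma 4, shows that every vertex has its assigned type and that the given view is produced. The true counts are at most $m^{\rm b}$, and hence equal to it.

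(b) The lower bound follows as in Theorem 2. To attain it, let the agents also flood the set of all pairs $(\tau_{j,t},z_{j,t})$ that they know. Distinct agents have distinct measured values almost surely. Each agent can therefore compute the conditional mean given its cone. The error covariance is $\mathcal K(\nu)\preceq\mathcal K(m^{\rm b})$. The agent reports $\mathcal K(m^{\rm b})$, which depends only on its view.

(c) Take a constant scalar state with prior $\mathcal N(0,1)$, and four agents. At time 1, all have the same label with $H=R=1$, and the graph is a perfect matching. At time 2, all have $H=0$, and agents 1, 2, 3 have distinct tags and form a triangle.

All three matchings give the same view $V_{1,2}$. Three agents cannot be matched among themselves, so $m^{\rm b}=4$ at time 1. By Lemma 1(b), a filter attaining equality must output $\frac15\sum_{j=1}^4z_{j,1}$ for each matching.

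Let $p(u)$ be the partner of $u$. A linear filter uses the measurements at time 1 through an expression
$$\sum_{u=1}^3\big(\alpha_uz_{u,1}+\beta_uz_{p(u),1}\big),$$
with the same coefficients for all three matchings. The matching with $p(u)=4$ forces $\alpha_u=\beta_u=1/5$, for each $u$. When agents 1 and 2 are matched, $z_{1,1}$ then has coefficient $2/5$, a contradiction. ∎

## VI. Comparisons with Existing Algorithms

### A. Flooding

**Corollary 1.** On every network,
$$\mathcal K(\nu)\preceq P^*_{i,k}\preceq\kappa\,\mathcal K(\nu),\qquad \kappa=\max_c\frac{\nu(c)}{m(c)}\le N.$$
Consequently, $P^*_{i,k}$ is bounded in $k$ if and only if some estimator based on the measurements in the cone has bounded error covariance.

*Proof.* Since $\nu/\kappa\le m\le\nu$, Lemma 1(c) gives $\mathcal K(\nu)\preceq\mathcal K(m)\preceq\mathcal K(\nu/\kappa)$. Dividing the counts by $\kappa$ amounts to multiplying every $R_c$ by $\kappa$. Multiplying $\Pi$ and all $Q_t$ by $\kappa$ as well can only increase the covariance, and it yields $\kappa\mathcal K(\nu)$. ∎

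This criterion needs no connectivity, fixed topology or nonsingular dynamics.

Often there is no loss at all. If the initial labels are distinct, then $\nu=m=1$. On a fixed network with $q=N$, the rewiring in Theorem 3 changes nothing, so $P^*_{i,k}=\mathcal K(\nu)$ for $k\ge2N-1$.

The latter case is typical even for identical agents. In almost all undirected graphs on $N$ vertices, as $N\to\infty$, the vertices of highest degree are determined by their degrees, and the others by their adjacencies to those vertices [19]. Such graphs have $q=N$.

### B. The DHIF

When its inverses exist, the covariance update of the DHIF is
$$P_{i,k}^{-1}=\sum_{j\in J_{i,k}}\omega_{ij}^{(k)}(P_{j,k}^-)^{-1}+\sum_{j\in J_{i,k}}H_{j,k}^\top R_{j,k}^{-1}H_{j,k},\tag{7}$$
where the weights $\omega_{ij}^{(k)}$ are nonnegative and sum to one.

**Corollary 2.** Suppose that all agents have the same label and the same constant in-degree $d$. Then the DHIF, started from the common prior, reports $P^*_{i,k}$ at all times.

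*Proof.* There is one type at each time, with $m=d+1$. All prior covariances in (7) are equal, so (7) is the recursion (1) with $S_t=(d+1)H^\top R^{-1}H$. ∎

On these networks, no anonymous filter that is consistent on all networks can improve on the DHIF, however large $N$ is. Knowing that the graph is fixed, undirected and connected does not help either, because the complete graph on $d+1$ agents produces the same views.

Without such symmetry, the gap can be of order $N$. Take a constant scalar state with $\Pi=H=R=1$ on the directed path $1\to2\to\cdots\to N$. For any weights, (7) gives $P_{N,k}^{-1}\le1+2k$. Here $q=N$, so for $k\ge2N-1$,
$$(P^*_{N,k})^{-1}=1+\sum_{t=1}^k\min\{N,\,k+2-t\}\ge1+N(k-N).$$
The ratio of the two covariances is thus at least $N/2-o(1)$ as $k\to\infty$.

Adding the link $N\to1$ makes the network regular and reduces the optimal information to $1+2k$. So one extra link can sharply reduce the confidence that an agent is able to justify.

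### C. Message size

**Proposition 1.** Let the state be a constant scalar with prior $\mathcal N(0,1)$. Suppose that a linear anonymous filter is consistent and reports $P^*_{i,k}$ on all fixed networks. For each even $N\ge4$, it sends a message of at least $(N-6)/4$ real numbers on some fixed network with $N$ agents.

*Proof.* Write $N=2s+2$. Consider sources with $H=R=1$ that hear nobody and are tagged by the points of an $s\times s$ grid. For a row and a column of the grid, form a network from their $2s-1$ sources and three agents with $H=0$. One of these is a relay that hears the row, one is a relay that hears the column, and the third hears both relays.

At time 2, the third agent has $m=\nu=1$ for each source type. By Lemma 1(b), it must output the conditional mean, which gives equal nonzero weights to the $2s-1$ source measurements from time 1.

Suppose that messages have at most $D$ real numbers. The coefficient vectors that a relay's second message applies to these measurements span a space of dimension at most $D$. This space depends only on the relay's own row or column.

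Let $e$ be the unit vector of the common source. The all-one vector on the union is the sum of one vector from each relay's space. These vectors must be
$$\mathbf 1_{\rm row}-\beta e\qquad\text{and}\qquad\mathbf 1_{\rm col}-(1-\beta)e$$
for some $\beta$. Hence, after each space is enlarged by its own all-one vector, at least one of the two contains $e$.

There are $s^2$ grid points and $2s$ enlarged spaces, each containing at most $D+1$ coordinate unit vectors. Therefore $s^2\le2s(D+1)$, that is, $D\ge(N-6)/4$. ∎

## VII. Conclusions

For anonymous directed networks with a common prior and data-independent covariances, a most confident consistent filter exists. It is a Kalman filter driven by type-wise averages and the counts (2). It agrees with the DHIF on regular networks of identical agents, and with flooding when the agents are distinguishable. Fixed networks have the same optimum after $2q-1$ steps, and bidirectional time-varying networks have an optimum of their own.

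Two cases are not settled here: general networks known to be both fixed and bidirectional, and private initial estimates with unknown correlations.
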